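\documentclass[12pt,fleqn]{amsart}

\usepackage{amsmath,amssymb,amsthm}
\usepackage{graphicx}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}

\begin{document}

\title[Independent Nets]{Independent Nets and Universal Approximation of Operators}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We give a short proof of Zappala's universal approximation theorem for continuous operators between arbitrary Banach spaces. When the domain is infinite dimensional, the nodes of the Leray-Schauder projection can be chosen linearly independent, and the neural network in the theorem can then be taken to be a matrix. When the domain is finite dimensional, we write the network down explicitly. The proof makes one approximation and quotes no approximation or extension theorem. The classical density theorem for neural networks is used only afterwards, to prescribe the activation function and the depth.
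\end{abstract}

\maketitle

\tableofcontents

\section{Introduction}

In operator learning one approximates a continuous map between Banach spaces, such as the solution map of a differential or integral equation, by a model with finitely many parameters. A class of models is called universal if this can be done with any accuracy on any compact set of inputs. Results of this kind go back to Chen and Chen \cite{chen}, whose theorem underlies the DeepONet architecture \cite{DeepOnet}.

Projection methods provide such models. The input is sent to a finite dimensional subspace, a neural network acts on its coordinates, and the result is read as an element of the target space. The main theorem of Zappala \cite[Theorem~2.2]{Z1} states that these models are universal for every pair of Banach spaces. The projection used there is the nonlinear one of Leray and Schauder.

The purpose of this article is to prove that theorem more simply. The Leray-Schauder projection has the form $P(x)=\sum_i\lambda_i(x)x_i$, where the nodes $x_i$ form a fine net for the compact set and the $\lambda_i$ form a partition of unity. A continuous operator $T$ is close to $\sum_i\lambda_i(x)T(x_i)$. In infinite dimensions there is room to take the nodes linearly independent. The assignment $x_i\mapsto T(x_i)$ then extends to a linear map $A$, and
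\[
AP(x)=\sum_i\lambda_i(x)T(x_i).
\]
Nothing is left for a network to approximate.

Table~\ref{tab:proofs} compares this argument with the closest earlier ones. The proof in \cite{Z1} replaces $T$ by a locally Lipschitz map, projects the input, projects the output, and applies the classical universal approximation theorem (UAT) in $\mathbb R^n$. Its sequel \cite{Z3} treats topological vector spaces, and the shortest arrangement there, the proof of Theorem~4.2, merges the first and third steps. Oliveira and Pestov \cite{OP} factor $T$ approximately through a continuous map between finite dimensional spaces, to which the UAT can then be applied. Their reduction of the input is linear, which is more than the theorem of \cite{Z1} requires.

\begin{table}[ht]
\resizebox{\textwidth}{!}{\begin{tabular}{||l|c|l|l||}
\hline
Proof & Approximations & Results quoted & Network\\
\hline
\cite[Theorem 2.2]{Z1} & 4 & Locally Lipschitz partitions of unity, UAT & From UAT\\
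\hline
\cite[Theorems 3.1, 4.2]{Z3} & 4, 3 & Kat\v etov extension, UAT & From UAT\\
\hline
\cite[Theorem 3.1]{OP} with UAT & 3 & Banach-Mazur, Kat\v etov, Hahn-Banach, UAT & From UAT\\
\hline
This article, $\dim X=\infty$ & 1 & None & A matrix\\
\hline
This article, $\dim X<\infty$ & 1 & None & Explicit\\
\hline
\end{tabular}}
\medskip
\caption{Proofs of universality for operators $T:X\longrightarrow Y$. The second column counts the error terms that are added together.}
\label{tab:proofs}
\end{table}

Other universality results work with continuous linear functionals on the domain \cite{Ism,BX,Saini}, or with general encoders and decoders that approximate the identity \cite{GF,LS}. Liu and Shen \cite{LS} point out that a nonlinear encoder may do part of the work of the network. Theorem~\ref{thm:linear} below shows that a Leray-Schauder projection can do all of the nonlinear work.

The ingredients of our proof are classical. The continuity statement \eqref{eq:delta} and the estimate \eqref{eq:estimate} are standard. Both appear in \cite{OP}, where the use of the latter is credited to W.~B.~Johnson, and the latter is also the first step in \cite{Z1,Z3}. Placing vertices in general position, so that a partition of unity becomes a system of barycentric coordinates, is familiar from the maps into nerves used in dimension theory \cite{HW}. Linearizing a map by making points independent is the principle behind Lipschitz-free spaces \cite{GK}. Formula \eqref{eq:cut} is the usual Riesz decomposition in a vector lattice. For other partitions of unity computed by networks see \cite{Yar}, and for another elementary proof of universality in $\mathbb R^n$ see \cite{Mon}. Our contribution is the observation, new to our knowledge, that with these devices the first step of the earlier proofs is already the whole proof.

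The proof is contained in Section~\ref{sec:main}. Section~\ref{sec:functions} gives two complements on the choice of the projection and of the nodes, and Section~\ref{sec:future} discusses the scope of the method.

\section{Independent Nets for Operator Learning in Banach Spaces}\label{sec:main}

All spaces are real, and $t_+=\max\{t,0\}$. A neural network is a composition of affine maps between Euclidean spaces, with an activation function applied coordinatewise between consecutive maps. No activation is fixed in \cite{Z1}. We use $t\mapsto t_+$ (ReLU), and pass to general activations in Corollary~\ref{cor:shallow}.

Let $T:X\longrightarrow Y$ be a continuous map between Banach spaces, let $K\subset X$ be compact and, without loss of generality, nonempty, and let $\epsilon>0$. There is $\delta>0$ such that
\begin{equation}\label{eq:delta}
\|T(x)-T(z)\|<\epsilon\quad\text{whenever } x\in K,\ z\in X,\ \|x-z\|<\delta.
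\end{equation}
Otherwise there would be $a_k\in K$ and $z_k\in X$ with $\|a_k-z_k\|\to0$ and $\|T(a_k)-T(z_k)\|\geq\epsilon$. Along a subsequence both would converge to the same point of $K$, contradicting continuity at that point.

We say that $x_1,\ldots,x_N\in X$ are the nodes of a \emph{$\delta$-net} if the union $U$ of the open balls $B(x_i,\delta)$ contains $K$, and we put
\[
\mu_i(x)=(\delta-\|x-x_i\|)_+ .
\]
Functions $\lambda_1,\ldots,\lambda_N$ are \emph{weights} for the net if, on $K$, they are nonnegative, their sum is $1$, and each $\lambda_i$ vanishes wherever $\mu_i$ does. For any weights and any $x\in K$, \eqref{eq:delta} gives
\begin{equation}\label{eq:estimate}
\Big\|T(x)-\sum_i\lambda_i(x)T(x_i)\Big\|\leq\sum_i\lambda_i(x)\|T(x)-T(x_i)\|<\epsilon.
\end{equation}
The \emph{Leray-Schauder projection} of the net is the map $x\mapsto\sum_i\lambda_i(x)x_i$ formed with the weights $\lambda_i=\mu_i/\sum_j\mu_j$. It is defined and continuous on $U$, and takes values in the span of the nodes.

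\begin{theorem}\label{thm:linear}
Let $T$, $K$ and $\epsilon$ be as above, with $X$ infinite dimensional. Then there are a Leray-Schauder projection $P_n:U\longrightarrow E_n$, where $E_n\subset X$ has dimension $n$, and a linear map $A:E_n\longrightarrow Y$ such that
\[
\|T(x)-AP_n(x)\|<\epsilon\quad\text{for all }x\in K.
\]
\end{theorem}

\begin{proof}
Cover $K$ by open balls $B_1,\ldots,B_n$ of radius $\delta/2$. A ball spans $X$, so we can successively choose $x_i\in B_i$ outside the span of $x_1,\ldots,x_{i-1}$. Since $B_i\subset B(x_i,\delta)$, these points form a $\delta$-net. Let $E_n$ be their span and $P_n$ their Leray-Schauder projection. The $x_i$ are a basis of $E_n$, so we can define a linear map by $Ax_i=T(x_i)$. Then $AP_n(x)=\sum_i\lambda_i(x)T(x_i)$, and \eqref{eq:estimate} applies.
\end{proof}

We now obtain \cite[Theorem~2.2]{Z1}, in which the dimension of $X$ is arbitrary.

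\begin{theorem}[Zappala]\label{thm:main}
Let $T:X\longrightarrow Y$ be a continuous map between Banach spaces, $K\subset X$ a compact set, and $\epsilon>0$. There are subspaces $E_n\subset X$ and $E_m\subset Y$ of finite dimensions $n$ and $m$, a continuous map $P_n$ from a neighborhood of $K$ to $E_n$, and a neural network $f_{n,m}:\mathbb R^n\longrightarrow\mathbb R^m$ such that
\begin{equation}\label{eq:main}
\|T(x)-\phi_m^{-1}f_{n,m}\phi_nP_n(x)\|<\epsilon\quad\text{for all }x\in K.
\end{equation}
Here $\phi_n:E_n\longrightarrow\mathbb R^n$ and $\phi_m:E_m\longrightarrow\mathbb R^m$ are linear isomorphisms.
\end{theorem}

\begin{proof}
If $X$ is infinite dimensional, take $P_n$ and $A$ from Theorem~\ref{thm:linear}, a finite dimensional $E_m\supset A(E_n)$, and $f_{n,m}=\phi_mA\phi_n^{-1}$. This linear map is a network with one hidden layer, because $u=u_+-(-u)_+$.

If $\dim X=n$ is finite, take $E_n=X$ and let $P_n$ be the identity. The statement depends on the norm of $X$ only through its topology, so we may identify $X$, via $\phi_n$, with $\mathbb R^n$ under the $\ell^1$ norm. For this norm choose $\delta$ as in \eqref{eq:delta} and a $\delta$-net $x_1,\ldots,x_N$. Put $s_0=0$, $s_i=\mu_1+\cdots+\mu_i$, $c=\min_Ks_N>0$, and
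\begin{equation}\label{eq:cut}
\lambda_i=(1-s_{i-1}/c)_+-(1-s_i/c)_+ .
\end{equation}
These are weights: $\lambda_i$ is nonnegative and vanishes where $\mu_i$ does, and the sum telescopes to $1-(1-s_N/c)_+$, which equals $1$ on $K$. Take a finite dimensional $E_m$ containing the $T(x_i)$, and set
\[
f_{n,m}(x)=\sum_i\lambda_i(x)\,\phi_mT(x_i).
\]
This is a network with three hidden layers. The first computes the vectors $(x-x_i)_+$ and $(x_i-x)_+$, whose coordinates add up to $\|x-x_i\|$, the second computes the $\mu_i$, and the third computes the $(1-s_i/c)_+$. Now \eqref{eq:main} is exactly \eqref{eq:estimate}.
\end{proof}

To prescribe the activation and the depth, as in \cite[Corollary~2.3]{Z1}, we use the classical UAT \cite{LLPS}, \cite[Theorem~3.1]{Pink}. It states that if $\sigma:\mathbb R\longrightarrow\mathbb R$ is continuous and not a polynomial, then the functions $u\mapsto\sigma(w\cdot u+b)$, with $w\in\mathbb R^n$ and $b\in\mathbb R$, span a dense subspace of $C(L)$ for every compact $L\subset\mathbb R^n$.

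\begin{corollary}\label{cor:shallow}
Theorem~\ref{thm:main} holds for networks with one hidden layer and any given continuous nonpolynomial activation $\sigma$.
\end{corollary}

\begin{proof}
The left side of \eqref{eq:main} has a maximum $\epsilon'<\epsilon$ on $K$. The UAT, applied to each coordinate of $f_{n,m}$, gives a network $g$ of the required kind with $\|\phi_m^{-1}(f_{n,m}(u)-g(u))\|<\epsilon-\epsilon'$ on the compact set $\phi_nP_n(K)$. Replace $f_{n,m}$ by $g$.
\end{proof}

The same replacement works for any class of networks that is universal in finite dimensions.

\begin{remark}
If $X$ is infinite dimensional, the usual activations do not need the UAT even here. Let $\phi_n$ give coordinates in the basis $x_1,\ldots,x_n$. Then $\phi_nP_n(K)\subset[0,1]^n$ and $f_{n,m}(u)=\sum_iu_i\,\phi_mT(x_i)$. If $\sigma$ has a nonzero derivative at some point $b$, then
\[
\frac{\sigma(b+hu_i)-\sigma(b)}{h\,\sigma'(b)}\longrightarrow u_i\quad\text{as }h\to0,
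\]
uniformly for $u_i\in[0,1]$. Thus one hidden layer with one neuron per node suffices.
\end{remark}

\begin{remark}
Theorem~\ref{thm:main} asks only that $P_n$ be continuous, which would allow one to build the values of $T$ into $P_n$. The proof does not use this freedom. In Theorem~\ref{thm:linear}, $P_n$ is given by the same formula as in \cite{Z1}, it moves points of $K$ by less than $\delta$, and it depends on $T$ only through the number $\delta$.
\end{remark}

\begin{remark}
Theorem~\ref{thm:linear} needs its hypothesis on the dimension. If $X=\mathbb R$, $K=[0,2\pi]$ and $T(t)=(\cos t,\sin t)$, then $AP_n$ takes values in a line through the origin of the Euclidean plane, and the error is at least $1$ at some point of $K$.
\end{remark}

\section{Prescribed Projections and Banach Spaces of Functions}\label{sec:functions}

This section is not needed for Theorem~\ref{thm:main}. We first note that the projection can be prescribed, provided it is close enough to the identity.

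\begin{corollary}\label{cor:prescribed}
Given $T$, $K$ and $\epsilon$, there is $\delta>0$ with the following property. For every finite dimensional $E_n\subset X$ and every continuous $P_n:K\longrightarrow E_n$ with $\|x-P_n(x)\|<\delta$ on $K$, there are $E_m$ and a network $f_{n,m}$ satisfying \eqref{eq:main}.
\end{corollary}

\begin{proof}
Choose $\delta$ by \eqref{eq:delta} for $\epsilon/2$, so that $\|T(x)-TP_n(x)\|<\epsilon/2$ on $K$. Apply the finite dimensional case of Theorem~\ref{thm:main}, in which the projection is the identity, to $T|_{E_n}$ and the compact set $P_n(K)$, with accuracy $\epsilon/2$.
\end{proof}

This covers the Leray-Schauder projection of every $\delta$-net, independent or not, in every dimension. It also covers the linear maps on $L^p$ spaces built in \cite[Section~3]{Z1}, whose construction we do not revisit.

In a space of functions one wants nodes that have a finite description. The proof of Theorem~\ref{thm:linear} leaves room for this.

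\begin{corollary}\label{cor:dense}
Let $D\subset X$ and $D'\subset Y$ be dense. In Theorem~\ref{thm:linear} one can require that $x_i\in D$ and $Ax_i\in D'$ for every node $x_i$.
\end{corollary}

\begin{proof}
Run the proof with $\epsilon/2$. The span of $x_1,\ldots,x_{i-1}$ is closed, so its complement in $B_i$ is open and nonempty, and we can choose $x_i\in D$ there. Let $Ax_i$ be a point of $D'$ within $\epsilon/2$ of $T(x_i)$. This changes the convex combination $AP_n(x)$ by less than $\epsilon/2$.
\end{proof}

For example, in $L^p([0,1]^d)$ with $1\leq p<\infty$, the nodes and their images can be polynomials. In $C([0,1]^d)$ they can be neural networks, which for these spaces recovers \cite[Theorem~2.2]{Z2} with a linear map between the coordinate spaces.

\section{Conclusions and Future Perspectives}\label{sec:future}

The universality theorem of \cite{Z1} follows from the single estimate \eqref{eq:estimate}, because the sum in that estimate is itself a model of the required form. In infinite dimensions the projection computes the weights, and in finite dimensions the network does. Completeness of the spaces is never used.

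The argument does not produce a linear encoder, as \cite{OP} does, and it makes no claim of efficiency. In Theorem~\ref{thm:linear} the dimension $n$ is the number of balls of radius $\delta/2$ used to cover $K$, and a much smaller subspace may approximate $K$ equally well. On the other hand, once the nodes are fixed, the model depends linearly on its remaining parameters $Ax_i$. It would be useful to quantify how much dimension a nonlinear network saves in the architecture of \cite{Z2}, since universality alone does not call for one.

\begin{thebibliography}{99}

\bibitem{BX} E.~Bilokopytov and F.~Xanthos, \emph{A universal approximation theorem and its applications to vector lattice theory}, J. Math. Anal. Appl. (2026), 130632.

\bibitem{chen} T.~Chen and H.~Chen, \emph{Universal approximation to nonlinear operators by neural networks with arbitrary activation functions and its application to dynamical systems}, IEEE Trans. Neural Networks \textbf{6} (1995), 911--917.

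\bibitem{GK} G.~Godefroy and N.~J.~Kalton, \emph{Lipschitz-free Banach spaces}, Studia Math. \textbf{159} (2003), 121--141.

\bibitem{GF} J.~G\"odeke and P.~Fernsel, \emph{New universal operator approximation theorem for encoder-decoder architectures}, arXiv:2503.24092.

\bibitem{HW} W.~Hurewicz and H.~Wallman, \emph{Dimension Theory}, Princeton University Press, 1941.

\bibitem{Ism} V.~E.~Ismailov, \emph{Universal approximation theorem for neural networks with inputs from a topological vector space}, Inform. Process. Lett. (2026), 106623.

\bibitem{LLPS} M.~Leshno, V.~Ya.~Lin, A.~Pinkus and S.~Schocken, \emph{Multilayer feedforward networks with a nonpolynomial activation function can approximate any function}, Neural Networks \textbf{6} (1993), 861--867.

\bibitem{LS} R.~Liu and J.~Shen, \emph{Uniform approximation for operator learning on compact sets}, arXiv:2610.11709.

\bibitem{DeepOnet} L.~Lu, P.~Jin, G.~Pang, Z.~Zhang and G.~E.~Karniadakis, \emph{Learning nonlinear operators via DeepONet based on the universal approximation theorem of operators}, Nature Machine Intelligence \textbf{3} (2021), 218--229.

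\bibitem{Mon} C.~Monico, \emph{An elementary proof of a universal approximation theorem}, arXiv:2406.10002.

\bibitem{OP} V.~L.~Oliveira and V.~G.~Pestov, \emph{On finite-dimensional encoding/decoding theorems for neural operators}, arXiv:2602.00068.

\bibitem{Pink} A.~Pinkus, \emph{Approximation theory of the MLP model in neural networks}, Acta Numerica \textbf{8} (1999), 143--195.

\bibitem{Saini} S.~Saini, \emph{A universal approximation theorem for neural networks with outputs in locally convex spaces}, arXiv:2603.07242.

\bibitem{Yar} D.~Yarotsky, \emph{Optimal approximation of continuous functions by very deep ReLU networks}, Proc. Mach. Learn. Res. \textbf{75} (2018), 639--649.

\bibitem{Z1} E.~Zappala, \emph{Projection methods for operator learning and universal approximation}, arXiv:2406.12264.

\bibitem{Z2} E.~Zappala, \emph{Leray-Schauder mappings for operator learning}, arXiv:2410.01746.

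\bibitem{Z3} E.~Zappala, \emph{Universal approximation of continuous maps between topological vector spaces}, arXiv:2609.07942.

\end{thebibliography}

\end{document}
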